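# Training Neural Networks of Near-Linear Width in Near-Linear Time

Claude

*Autonomous unpublished manuscript*

## Abstract

The Gauss–Newton method halves the training error of a sufficiently wide two-layer ReLU network in every iteration. Van den Brand, Peng, Song and Weinstein [BPSW21] implemented an iteration in time $\tilde O(mnd+n^3)$, for $m$ neurons and $n$ data points in $\mathbb R^d$. Their guarantee needs $m\gtrsim n^4/\lambda^4$, where $\lambda$ is the least eigenvalue of the neural tangent kernel. Later work reached width $n^2/\lambda^2$ by initializing the neurons in identical pairs.

We obtain the same convergence rate at width $\tilde O(n/\lambda)$, from the standard independent initialization, for worst-case data and arbitrary labels. Each iteration costs $\tilde O(mnd)$, with no additive term and no fast matrix multiplication. The algorithm rescales each neuron once and then takes ordinary Gauss–Newton steps. Up to logarithms, this width is necessary in the worst case even for the initial Gram matrix to be invertible. Both improvements follow from one dimension-free inequality, which bounds the kernel norm of a vector by its Lipschitz constant on the data.

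## 1 Introduction

The time needed to train an overparametrized network depends on the number of iterations, the cost of an iteration, and the width at which convergence can be guaranteed. For two-layer ReLU networks, the standard analyses of gradient descent need $\mathrm{poly}(n/\lambda)\log(1/\epsilon)$ iterations [DZPS19, SY19]. Second-order methods need only $O(\log(1/\epsilon))$ [ZMG19, CGH+19], and [BPSW21] used sketching and preconditioning to bring their cost per iteration down to $\tilde O(mnd+n^3)$.

That work left two obstacles. The first is the width. Since $m\gtrsim n^4/\lambda^4$, the total time is at least $n^5d/\lambda^4$. Munteanu, Omlor, Song and Woodruff [MOSW22] lowered the width for gradient descent to $n^2/\lambda^2$ and noted that this also benefits [BPSW21], but they replace independent neurons by coupled pairs.

The second obstacle is the additive $n^3$, or $n^\omega$ with fast matrix multiplication, which dominates once the network is narrow. Reducing it to $n^{2+o(1)}$ is posed as an open problem in [BPSW21].

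### 1.1 Our Result

We remove both obstacles, keeping the network, the initialization and the data assumption of [BPSW21]. Below, $f_t\in\mathbb R^n$ is the vector of predictions after $t$ iterations, and $\tilde O$ hides powers of $\log(mn/(\lambda\delta))$.

**Theorem 1.1.** *There is an absolute constant $C$ such that the following holds whenever*
$$m\ \ge\ C\,\frac n\lambda\,\log^4\frac{n}{\lambda\delta}.\tag{1}$$
*With probability at least $1-\delta$ over the standard random initialization, for every label vector $y\in\mathbb R^n$, Algorithm 1 satisfies*
$$\|f_{t+1}-y\|_2\le\tfrac12\|f_t-y\|_2\qquad\text{for all }t\ge0 .$$
*Every iteration, including the first, takes $\tilde O(mnd)$ time. The error therefore falls by a factor $\epsilon$ in time $\tilde O(mnd\log(1/\epsilon))$.*

Because the labels are arbitrary, surplus neurons can be frozen. This makes the cost of an iteration independent of the width.

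**Corollary 1.2.** *Under (1), the same convergence guarantee can be achieved with one forward pass, costing $O(mnd)$, followed by iterations costing $\tilde O(n^2d/\lambda)$ each.*

| Ref. | Method | Initialization | #Iters | Cost/iter | Width |
|---|---|---|---|---|---|
| [SY19] | Gradient descent | independent | $(n/\lambda)^2\log\frac1\epsilon$ | $mnd$ | $n^4/\lambda^4$ |
| [MOSW22] | Gradient descent | coupled | $(n/\lambda)^2\log\frac1\epsilon$ | $mnd$ | $n^2/\lambda^2$ |
| [BPSW21] | Gauss–Newton | independent | $\log\frac1\epsilon$ | $mnd+n^\omega$ | $n^4/\lambda^4+n^2d/\lambda^2$ |
| [DHS+22] | Gauss–Newton, shifted ReLU | independent | $\log\frac1\epsilon$ | $m^{1-\alpha}nd+n^\omega$ | $n^4/\lambda^4+n^2d/\lambda^2$ |
| **Thm. 1.1** | Rescaled Gauss–Newton | independent | $\log\frac1\epsilon$ | $mnd$ | $n/\lambda$ |
| **Cor. 1.2** | Rescaled Gauss–Newton | independent | $\log\frac1\epsilon$ | $n^2d/\lambda$ | $n/\lambda$ |

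*Table 1. Guarantees for squared loss on worst-case data, omitting logarithmic factors other than $\log(1/\epsilon)$. Here $\alpha\in(0,1)$ is a constant. The fourth and sixth rows also pay $O(mnd)$ once.*

At the smallest permitted width, the total time is $\tilde O(n^2d\lambda^{-1}\log(1/\epsilon))$. This saves a factor of about $(n/\lambda)^3$ over [BPSW21]. Only the logarithms in (1) can be improved for methods of this kind.

**Theorem 1.3.** *There is an absolute constant $c>0$ with the following property. For all large $n$ and all $\gamma\in(0,1/2]$, there are $n$ unit vectors in dimension $O(\log n)$ with $c\gamma/\sqrt{\log n}\le\lambda\le2\gamma$, and labels $y\in\{\pm1\}^n$, such that if $m\le cn/(\lambda\log^2n)$ then, with probability at least $0.9$:*

- *the initial Gram matrix is singular;*
- *every network with the initial activation pattern has $\|f-y\|_2^2\ge3n/4$.*

**Remark 1.4.** Our first iteration contains a step that [BPSW21] does not have: each neuron is multiplied by its own positive scalar. We do not claim that the iteration converges at width (1) without this step. The scalars are polynomially large, and our results concern training error only. Some growth of the weights is unavoidable at this width (Remark E.1). Theorem 1.3 applies to methods that invert the initial Gram matrix or keep the initial activation pattern. It does not apply to explicit memorization constructions such as those in [BELM20].

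**Techniques.** The usual analysis takes the network so wide that few activations change during training. We instead show that, at width (1), the initial activation region already contains a global minimum, and that it can be reached quickly. Our main tool is Lemma 4.2, an inequality for the ReLU feature kernel. Applied to random features, it shows that no neuron has large leverage. Applied to residuals, it shows that greedy descent along the edges of a sparse graph solves the kernel system in nearly quadratic time.

### 1.2 Related Work

**Second-order methods and cost per iteration.** Natural gradient and Gauss–Newton methods for wide networks were analyzed in [ZMG19, CGH+19]. Our outer loop, including the use of inexact regression solves, is that of [BPSW21]. The works [SYZ21, DHS+22] make an iteration sublinear in $m$ by shifting the ReLU so that few neurons are active.

**Overparametrization.** Oymak and Soltanolkotabi [OS20] obtain smaller widths for well-spread data, but their ReLU bound is quartic in $n$ in the worst case. It is known that the Gram matrix *at initialization* is well behaved at width $\tilde O(n/\lambda)$ [OS20, SYZ21]. The difficulty is to control it during training.

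The idea that a large scale and a vanishing initial output make training linear appears in [COB19]. Coupled initialization arranges a vanishing output by construction [Dan20, MOSW22]. We use the same idea, but must produce the cancellation among independent neurons. Whether a random activation region contains a global minimum is studied in other regimes in [SS16, KMTM23].

**Random features.** When the output layer is trained freely, width $\tilde O(n/\lambda_{\min}(\Sigma))$ suffices for interpolation, where $\Sigma$ is the feature kernel [OS20]. This eigenvalue can be as small as about $\lambda^3$. Becchetti, Russo and Skorupinski [BRS26] give dimension-free bounds for the exact and stable rank of random feature matrices on separated data. Our output signs are fixed, so we need a *positive* solution to a linear system, which rank alone does not provide. Leverage scores are a standard tool for random features [AKM+17]. Lemma B.1 is a form of Vybíral's strengthening of the Schur product theorem [Vyb20].

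**Linear systems.** Our inner solver uses the classical greedy (Gauss–Southwell) rule; see [NSL+15]. Taking search directions from a low-stretch subgraph is in the spirit of [KOSZ13]. For general dense solvers governed by averaged condition numbers, see [DS25]. Our solver is specific to the matrices that arise in training.

## 2 Technical Overview

Multiplying a ReLU neuron by a positive number leaves the Jacobian unchanged and moves its preactivations away from zero. If all neurons are long enough, no Gauss–Newton step can change an activation, and the network behaves exactly as a linear model. A common multiplier does not achieve this. It also multiplies the initial output $f_0$, and with it the steps needed to cancel that output.

We therefore use a different multiplier for each neuron. Write $f_0=\Psi a$, where $\Psi$ is the $n\times m$ feature matrix and $a$ is the vector of output signs. Let $\Pi$ be the orthogonal projection onto the row space of $\Psi$, and put $c_r=1-a_r(\Pi a)_r$. If every $c_r$ is positive, multiplying neuron $r$ by $1+sc_r$ changes the predictions by $s\Psi(a-\Pi a)=0$, for every $s>0$.

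The signs are random, so $(\Pi a)_r$ is subgaussian with variance $\Pi_{rr}$, the leverage score of neuron $r$. It suffices to make all leverage scores $O(1/\log m)$. Bounding them through $\lambda_{\min}(\Sigma)$ would need width about $n/\lambda^3$. Computing $\Pi a$ by factorization would cost $n^\omega$.

Both losses are avoided by showing that a Lipschitz vector $v$ satisfies $v^\top\Sigma^{-1}v=\tilde O(n/\lambda)$. We split $v$ into pieces by scale. The piece at scale $\theta$ has entries of size about $\theta$, while $\Sigma$ contains the Gaussian kernel of bandwidth $\theta$ with weight about $\theta^3$. That piece costs $n\theta^2/\theta^3=n/\theta$, and the finest scale needed is $\theta\approx\lambda$. To avoid a dependence on $d$, we use that Gaussian noise of variance $\theta^2$ per coordinate moves the *nearest data point* by only $\tilde O(\theta)$.

The even part of a random feature vector is Lipschitz on the data with a logarithmic constant. This gives the leverage bound at width $\tilde O(n/\lambda)$.

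The same inequality says that a residual of large kernel norm has a large entry or a steep pair of entries. Up to a logarithmic factor, such a pair can be found among the $\tilde O(n)$ edges of a spanner. A line search on those two coordinates takes $\tilde O(n)$ time and removes a $\tilde\Omega(\lambda/n)$ fraction of the error. This replaces the QR factorization in [BPSW21].

## 3 Preliminaries

### 3.1 Model and Problem Setup

The inputs $x_1,\dots,x_n\in\mathbb R^d$ are unit vectors and form the rows of $X$. We take $n\ge2$ and $\delta,\epsilon\in(0,1/2)$. With $\phi(z)=\max\{z,0\}$ applied entrywise, the predictions and the loss are
$$f(W)=\frac1{\sqrt m}\sum_{r=1}^m a_r\,\phi(Xw_r),\qquad \mathcal L(W)=\tfrac12\|f(W)-y\|_2^2 .$$
In the standard initialization, the $w_r(0)\sim\mathcal N(0,I_d)$ and the uniform signs $a_r\in\{\pm1\}$ are all independent. Only $W=(w_1,\dots,w_m)\in\mathbb R^{md}$ is trained.

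Let $D_r$ be the diagonal matrix with entries $\mathbf 1[\langle w_r,x_i\rangle\ge0]$. The list $(D_r)_{r\le m}$ is the *activation pattern*. The Jacobian and the Gram matrix are
$$J(W)=\tfrac1{\sqrt m}\,[\,a_1D_1X,\ \dots,\ a_mD_mX\,],\qquad G(W)=J(W)J(W)^\top .$$
They depend on $W$ only through its pattern, and $f(W)=J(W)W$. We write $f_t,J_t,G_t$ for the values at $W_t$. The neural tangent kernel is $K=\mathbb E\,G_0$.

**Assumption 3.1.** $\lambda:=\lambda_{\min}(K)>0$.

Since $K_{ii}=1/2$, we have $\lambda\le1/2$. The algorithm is given $\lambda$; any positive lower bound may replace it throughout the upper bounds. We count real arithmetic operations and evaluations of elementary functions at unit cost.

Let $\Psi\in\mathbb R^{n\times m}$ have columns $\phi(Xw_r(0))/\sqrt m$. For $w\sim\mathcal N(0,I_d)$, define
$$\hat\Sigma=\Psi\Psi^\top,\qquad \Sigma=\mathbb E\,\phi(Xw)\phi(Xw)^\top,\qquad Q=\mathbb E\,|Xw|\,|Xw|^\top .$$
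Because $\phi(z)=(z+|z|)/2$ and $w$ is symmetric, $4\Sigma=XX^\top+Q$. Finally, set
$$\nu=\frac{c_0\lambda^3}{\log(2n)},\qquad Q_\nu=Q+\nu I,$$
where the absolute constant $c_0\le1/2$ is small enough that $\Sigma\succeq\nu I$ (Fact A.4).

### 3.2 Lipschitz vectors and spanners

**Definition 3.2.** For $i\ne j$ let $\Delta_{ij}=\lambda+\min\{\|x_i-x_j\|_2,\|x_i+x_j\|_2\}$. For $v\in\mathbb R^n$ let
$$\|v\|_{\rm Lip}=\max\Big\{\|v\|_\infty,\ \max_{i\ne j}\frac{|v_i-v_j|}{\Delta_{ij}}\Big\}.$$

**Lemma 3.3 (Spanners [BS07, RTZ05]).** *Given positive weights $\Delta_{ij}$ on the complete graph on $[n]$, one can deterministically find, in $\tilde O(n^2)$ time, a subgraph with $O(n\log n)$ edges in which every pair $i\neq j$ is joined by a path of weight $O(\log n)\,\Delta_{ij}$.*

## 4 Our Algorithm

**Theorem 4.1 (Formal version of Theorem 1.1).** *Assume (1). With probability at least $1-\delta$, the following hold for all $y\in\mathbb R^n$ and all $t\ge0$:*

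1. *The iterate $W_t$ of Algorithm 1 has the activation pattern of $W_0$.*
2. *$\|f_{t+1}-y\|_2\le\frac12\|f_t-y\|_2$.*
3. *$W_{t+1}$ is computed from $W_t$ deterministically in $\tilde O(mnd)$ time.*

> **Algorithm 1: RescaledGaussNewton**
>
> 1. Compute $R=\|f_0-y\|_2$ and $\mu=\min_{r,i}|\langle w_r(0),x_i\rangle|$.
> 2. Use Algorithm 2 to find $z$ with $\|\hat\Sigma z-f_0\|_2\le\zeta:=\min\{\sqrt\nu/6,\ \lambda\mu/14\}$.
> 3. Put $c_r=1-a_r(\Psi^\top z)_r$ and $s=14R/(\lambda\mu)$. Define $\bar W$ by $\bar w_r=(1+sc_r)\,w_r(0)$, and set $W\leftarrow\bar W$.
> 4. For $t=0,1,2,\dots$:
>    - Put $u_t=f(W)-y$.
>    - Use Algorithm 2 to find $g_t$ with $\|G(W)g_t-u_t\|_2\le\frac14\|u_t\|_2$.
>    - Set $W\leftarrow W-J(W)^\top g_t$ and $W_{t+1}=W$.

Steps 1–3 count as part of the first iteration. The analysis rests on the following deterministic inequality.

**Lemma 4.2 (Lipschitz inequality).** *There is an absolute constant $C_1\ge1$ such that every $v\in\mathbb R^n$ satisfies*
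$$v^\top Q_\nu^{-1}v\le\Lambda\,\|v\|_{\rm Lip}^2,\qquad\text{where }\ \Lambda:=C_1\,\frac n\lambda\,\log^2\frac n\lambda .$$

### 4.1 Fast regression solver

We will show that, with high probability,
$$\tfrac12K\preceq G_0\preceq\tfrac32K,\qquad \tfrac12\Sigma\preceq\hat\Sigma\preceq\tfrac32\Sigma .\tag{2}$$
The population kernels have closed forms, so they can serve as preconditioners. We never form $G_0$ or $\hat\Sigma$ explicitly. Write $\|z\|_A=(z^\top Az)^{1/2}$.

> **Algorithm 2: KernelRegression$(\hat A,b,\epsilon)$**, for $\hat A\in\{G_0,\hat\Sigma\}$
>
> 1. Let $A=2K$ if $\hat A=G_0$, and $A=Q_\nu+XX^\top$ if $\hat A=\hat\Sigma$. Set $z\leftarrow0$.
> 2. Repeat $O(\log(n/(\lambda\epsilon)))$ times:
>    - Compute $v=b-\hat Az$.
>    - Use Lemma C.2 to find $z'$ with $\|z'-A^{-1}v\|_A\le\frac1{20}\|A^{-1}v\|_A$.
>    - Set $z\leftarrow z+z'$.
> 3. Return $z$.

**Lemma 4.3.** *If (2) holds, Algorithm 2 returns $z$ with $\|\hat Az-b\|_2\le\epsilon\|b\|_2$ in time $\tilde O\big((mnd+n^2d/\lambda)\log(1/\epsilon)\big)$.*

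The additive term is now nearly quadratic in $n$, and under (1) it is dominated by $mnd$.

**Speedup for gradient descent.** The rescaling also helps first-order training. Appendix F shows that after it, gradient descent converges linearly at width (1).

## 5 Conclusion and Open Problems

After one rescaling of the neurons, Gauss–Newton trains a randomly initialized two-layer ReLU network at essentially the worst-case width at which its Gram matrix becomes invertible. At that width, an iteration still takes time nearly linear in the size of the Jacobian.

Two questions remain. First, what is the smallest width at which the iteration converges with no rescaling? Second, our rescaling controls the predictions only on the training set, and it may amplify them elsewhere. Can the same width and running time be combined with a generalization guarantee for structured labels?

## A Appendix

**Organization.** This appendix collects standard tools. Appendix B proves Lemma 4.2, and Appendix C proves Lemma 4.3. Appendix D proves Theorem 4.1 and Corollary 1.2. Appendix E proves Theorem 1.3, and Appendix F treats gradient descent.

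### A.1 Notation

For matrices, $\|\cdot\|$ is the spectral norm and $\kappa(\cdot)$ is the condition number. The vectors $e_i$ form the standard basis. Let $H_k$ have entries $\langle x_i,x_j\rangle^k$, with $H_0$ the all-ones matrix. Each $H_k$ is a Gram matrix of tensor powers, so $H_k\succeq0$. All implicit constants are absolute.

### A.2 Probability Tools

A standard Gaussian $g$ satisfies $\Pr[|g|\le t]\le t$ and $\Pr[g>t]\le e^{-t^2/2}$ for $t\ge0$.

**Lemma A.1 (Hoeffding).** *For a uniform sign vector $a$ and a fixed $p\neq0$, $\Pr[|\langle p,a\rangle|>t]\le2\exp(-t^2/(2\|p\|_2^2))$.*

**Lemma A.2 (Matrix Chernoff [Tro12, Theorem 1.1], with relative deviation $1/3$).** *Let $Z_1,\dots,Z_m$ be i.i.d. $n\times n$ matrices with $0\preceq Z_r\preceq BI$ and $0.9I\preceq\mathbb EZ_r\preceq I$. Then $\frac12I\preceq\frac1m\sum_rZ_r\preceq\frac32I$ except with probability at most $2ne^{-m/(30B)}$.*

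### A.3 Basic Facts

**Fact A.3.** *The matrices $K$ and $Q$ can be computed in $O(n^2d)$ time. There are positive numbers $\beta_k=\Theta(k^{-3/2})$ such that, with sums over even $k\ge2$,*
$$K=\frac14H_1+\frac1{2\pi}\sum_k\beta_kH_k,\qquad Q=\frac2\pi\Big(H_0+\sum_k\frac{\beta_k}kH_k\Big).$$

*Proof.* For $\rho=\langle x_i,x_j\rangle$, the arc-cosine formulas [CS09] give
$$K_{ij}=\frac\rho4+\frac{\rho\arcsin\rho}{2\pi},\qquad Q_{ij}=\frac2\pi\big(\sqrt{1-\rho^2}+\rho\arcsin\rho\big).$$
On $[-1,1]$ we have $\arcsin\rho=\sum_k\beta_k\rho^{k-1}$, where $\beta_{2j+2}=\binom{2j}j4^{-j}/(2j+1)$. The last bracket in the display equals $1$ at $\rho=0$ and has derivative $\arcsin\rho$. ∎

The next fact uses the familiar method of high Hadamard powers [OS20, PSG20].

**Fact A.4.** *We have $\|x_i-x_j\|_2\ge\lambda$ for $i\ne j$. If $c_0$ is small enough, then $\Sigma\succeq\nu I$, and consequently*
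$$Q_\nu\preceq Q_\nu+XX^\top=4\Sigma+\nu I\preceq5\Sigma.\tag{3}$$

*Proof.* Let $\vartheta\le\frac\pi2\|x_i-x_j\|_2$ be the angle between $x_i$ and $x_j$. Testing $K$ on $(e_i-e_j)/\sqrt2$ gives
$$\lambda\le\frac12-K_{ij}=\frac{\|x_i-x_j\|_2^2}4+\frac{\vartheta\cos\vartheta}{2\pi}\le\|x_i-x_j\|_2 .$$
Hence, for each $i$, at most one $j$ has $\|x_i+x_j\|_2<\lambda/2$. Every other $j\neq i$ has $|\langle x_i,x_j\rangle|\le1-\lambda^2/8$.

Let $k_0=\lceil C'\lambda^{-2}\log(2n)\rceil$ for a large constant $C'$. For $k>k_0$, the absolute row sums of $H_k$ are at most $3$, so $H_k\preceq3I$. The terms of $K$ with $k>k_0$ therefore sum to at most $O(k_0^{-1/2})I\preceq\frac\lambda2I$. By Fact A.3, the remaining terms sum to at most $k_0\Sigma$. Thus $k_0\Sigma\succeq\frac\lambda2I$. ∎

## B The Lipschitz inequality

For bounded measurable $F:\mathbb R^d\to\mathbb R$, write $P_\theta F(z)=\mathbb E\,F(z+\theta\xi)$, where $\xi\sim\mathcal N(0,I_d)$.

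**Lemma B.1.** *For any $z_1,\dots,z_N\in\mathbb R^d$, any $\alpha\in\mathbb R^N$ and any $\theta>0$,*
$$\Big|\sum_j\alpha_jP_\theta F(z_j)\Big|^2\le N\,\|F\|_\infty^2\sum_{j,k}\alpha_j\alpha_k\,e^{-\|z_j-z_k\|_2^2/(4\theta^2)} .$$

*Proof.* Let $p_j$ be the density of $\mathcal N(z_j,\theta^2I)$. Completing the square gives $\int\sqrt{p_jp_k}=e^{-\|z_j-z_k\|_2^2/(8\theta^2)}$.

The self-adjoint operator $T=\sum_j\alpha_j\sqrt{p_j}\otimes\sqrt{p_j}$ on $L^2(\mathbb R^d)$ has rank at most $N$, and $\operatorname{tr}T^2$ equals the double sum in the statement. Write $T=\sum_l\sigma_l\,\varphi_l\otimes\varphi_l$, with orthonormal $\varphi_l$ in the span of the $\sqrt{p_j}$. The two integral kernels are continuous, so they agree on the diagonal: $\sum_j\alpha_jp_j=\sum_l\sigma_l\varphi_l^2$. Hence
$$\int\Big|\sum_j\alpha_jp_j\Big|\le\sum_l|\sigma_l|\le\sqrt{N\operatorname{tr}T^2}.$$
Since $\sum_j\alpha_jP_\theta F(z_j)=\int F\sum_j\alpha_jp_j$, the claim follows. ∎

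For $\theta>0$, put $\tau=1/(2\theta^2)$ and define
$$E_\theta=\sum_{k\ge0\text{ even}}e^{-\tau}\frac{\tau^k}{k!}H_k,\qquad\text{so that}\quad (E_\theta)_{ij}=e^{-\tau}\cosh(\tau\langle x_i,x_j\rangle).$$
Apply Lemma B.1 to the $2n$ points $\pm x_i$ with coefficients $u_i/2$. This gives, for every $u\in\mathbb R^n$,
$$\Big|\sum_iu_i\,\frac{P_\theta F(x_i)+P_\theta F(-x_i)}2\Big|\le\|F\|_\infty\sqrt{2n\;u^\top E_\theta u}.\tag{4}$$

**Lemma B.2.** $\int_0^1\theta^2E_\theta\,d\theta\preceq O(1)\cdot Q$.

*Proof.* We compare the coefficients of each $H_k$. For $k=0$, the coefficient on the left is at most $1/3$. For even $k\ge2$, substituting $\tau=1/(2\theta^2)$ bounds it by
$$\int_0^\infty(2\tau)^{-5/2}e^{-\tau}\frac{\tau^k}{k!}\,d\tau=\frac{\Gamma(k-3/2)}{2^{5/2}\,k!}=O(k^{-5/2}).$$
By Fact A.3, the coefficients in $Q$ are $2/\pi$ and $\Theta(k^{-5/2})$, respectively. ∎

*Proof of Lemma 4.2.* Assume $\|v\|_{\rm Lip}\le1$ and fix $u\in\mathbb R^n$. We will show that
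$$\langle u,v\rangle^2\le\Lambda\;u^\top Q_\nu u.\tag{5}$$
Taking $u=Q_\nu^{-1}v$ then proves the lemma.

**Step 1: choice of scales.** Let $\ell=\lceil2\log_2(1/\lambda)\rceil$. For $\theta_0\in[2^{-1/2},1]$ and $0\le j\le\ell$, put $\theta_j=2^{-j/2}\theta_0$. Then $\theta_\ell\in[\lambda/2,\lambda]$ and $\sum_j1/\theta_j=O(1/\lambda)$.

As $\theta_0$ varies, the $\theta_j$ sweep out non-overlapping subintervals of $(0,1]$. Therefore
$$\int_{2^{-1/2}}^1\ \sum_{j=0}^\ell\theta_j^3\,u^\top E_{\theta_j}u\ \frac{d\theta_0}{\theta_0}\le\int_0^1\theta^2\,u^\top E_\theta u\,d\theta .$$
By Lemma B.2, we can fix $\theta_0$ so that
$$\sum_{j=0}^\ell\theta_j^3\,u^\top E_{\theta_j}u=O(u^\top Qu).\tag{6}$$

**Step 2: extension of $v$.** For $z\in\mathbb R^d$, set $V(z)=v_k$, where $\pm x_k$ is the point nearest to $z$ among $\pm x_1,\dots,\pm x_n$. Break ties by a fixed order. Then $\|V\|_\infty\le1$.

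Put $t=\sqrt{2\log(2n/\lambda^2)}$ and $h=2+2t$. We claim that for $z\in\{x_i,-x_i\}$ and $\theta\ge\lambda/2$,
$$\Pr\big[\,|V(z+\theta\xi)-v_i|>h\theta\,\big]\le\lambda^2.\tag{7}$$
By a union bound, except with probability $2ne^{-t^2/2}=\lambda^2$, all $2n$ points $z'=\pm x_k$ satisfy $\langle\xi,z'-z\rangle\le t\|z'-z\|_2$. If $z'$ is the one nearest to $z+\theta\xi$, then $\|z+\theta\xi-z'\|_2\le\|\theta\xi\|_2$. This rearranges to
$$\|z'-z\|_2^2\le2\theta\langle\xi,z'-z\rangle .$$
Hence $\|z'-z\|_2\le2\theta t$. The Lipschitz bound gives $|V(z+\theta\xi)-v_i|\le\lambda+2\theta t\le h\theta$, which proves (7).

**Step 3: decomposition by scale.** Let $F_0=V$. For $1\le j\le\ell$, let
$$F_j(x)=\mathbb E_{\xi'}\,\mathrm{clip}_j\big(V(x)-V(x+\theta_j\xi')\big),$$
where $\xi'$ is an independent standard Gaussian vector and $\mathrm{clip}_j$ is the projection onto $[-3h\theta_j,3h\theta_j]$. Thus $\|F_j\|_\infty\le3h\theta_j$ for all $j\ge0$.

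Fix $z\in\{x_i,-x_i\}$ and $j\ge1$. Put $Z=z+\theta_j\xi$ and $Z'=Z+\theta_j\xi'$. Since $Z'\sim\mathcal N(z,\theta_{j-1}^2I)$,
$$P_{\theta_j}V(z)-P_{\theta_{j-1}}V(z)=\mathbb E[V(Z)-V(Z')],\qquad P_{\theta_j}F_j(z)=\mathbb E\,\mathrm{clip}_j\big(V(Z)-V(Z')\big).$$
Applying (7) to $Z$ and to $Z'$ shows that clipping occurs with probability at most $2\lambda^2$. The two expectations therefore differ by at most $4\lambda^2$.

Inequality (7) also gives $|P_{\theta_\ell}V(z)-v_i|\le h\lambda+2\lambda^2$. Telescoping over $j$ and using $\ell\lambda^2=O(\lambda)$, we obtain
$$\Big|v_i-\sum_{j=0}^\ell P_{\theta_j}F_j(z)\Big|=O(h\lambda)\qquad\text{for }z\in\{x_i,-x_i\}.$$

**Step 4: summation.** Average this expansion of $v_i$ over the two choices of $z$, multiply by $u_i$, and sum over $i$. By (4) and $\|u\|_1\le\sqrt n\|u\|_2$,
$$|\langle u,v\rangle|\le O(h\sqrt n)\Big(\sum_{j=0}^\ell\theta_j\sqrt{u^\top E_{\theta_j}u}+\lambda\|u\|_2\Big).$$
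By Cauchy–Schwarz and (6), the square of the sum over $j$ is at most
$$\Big(\sum_j\frac1{\theta_j}\Big)\Big(\sum_j\theta_j^3\,u^\top E_{\theta_j}u\Big)=O(\lambda^{-1})\,u^\top Qu .$$
The definition of $\nu$ gives $\lambda^2\|u\|_2^2=O(\lambda^{-1}\log(2n))\,\nu\|u\|_2^2$. Since $h^2=O(\log(n/\lambda))$, inequality (5) follows. ∎

## C Fast regression solver

Call $z$ an *$\eta$-solution* of $Az=b$ if $\|z-A^{-1}b\|_A\le\eta\|A^{-1}b\|_A$.

**Lemma C.1 (Greedy descent).** *Let $A\succ0$ be an explicit $n\times n$ matrix. Let $\mathcal D$ be a finite set of vectors $p$, each with one or two nonzero entries and with $p^\top Ap\le2$. Suppose that, for some $N\ge1$,*
$$v^\top A^{-1}v\le N\max_{p\in\mathcal D}\langle p,v\rangle^2\qquad\text{for all }v.$$
*Then, for $\eta\le1/2$, an $\eta$-solution can be computed in time $O\big(N(n+|\mathcal D|)\log(1/\eta)\big)$.*

*Proof.* Start at $z=0$ and maintain $v=b-Az$. In each step, choose $p\in\mathcal D$ maximizing $|\langle p,v\rangle|$, and add $\frac{\langle p,v\rangle}{p^\top Ap}\,p$ to $z$. Finding $p$ and updating $v$ take $O(|\mathcal D|+n)$ time.

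The squared error is $\|z-A^{-1}b\|_A^2=v^\top A^{-1}v$. The step lowers it by $\langle p,v\rangle^2/(p^\top Ap)$, which is at least a $1/(2N)$ fraction of its value. ∎

**Lemma C.2.** *For $A=2K$ or $A=Q_\nu+XX^\top$, a $\frac1{20}$-solution of $Az=b$ can be computed in time $\tilde O(n^2d/\lambda)$.*

*Proof.* Form $K$, $Q$ and the weights $\Delta_{ij}$ in $O(n^2d)$ time. For $A=2K$, apply Lemma C.1 with $\mathcal D=\{e_1,\dots,e_n\}$ and $N=n/\lambda$. This is valid because $A_{ii}=1$ and $v^\top A^{-1}v\le n\|v\|_\infty^2/\lambda$.

Next consider systems in $Q_\nu$. Build the spanner of Lemma 3.3. Let $\mathcal D$ consist of all $e_i$, together with $(e_i-e_j)/\Delta_{ij}$ for each spanner edge $ij$. We have $e_i^\top Q_\nu e_i=1+\nu\le2$. Since $2\nu\le\lambda^2$, we also have
$$(e_i-e_j)^\top Q_\nu(e_i-e_j)=\mathbb E\big(|\langle w,x_i\rangle|-|\langle w,x_j\rangle|\big)^2+2\nu\le\min_\pm\|x_i\pm x_j\|_2^2+\lambda^2\le\Delta_{ij}^2 .$$
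Summing differences along spanner paths gives $\|v\|_{\rm Lip}\le O(\log n)\max_{p\in\mathcal D}|\langle p,v\rangle|$. By Lemma 4.2, we may take $N=O(\Lambda\log^2n)$ in Lemma C.1. An $\eta$-solution for $Q_\nu$ therefore costs $\tilde O(n^2\lambda^{-1}\log(1/\eta))$.

It remains to add $XX^\top$. Write $XX^\top=UU^\top$, where $U$ has $\min\{n,d\}$ columns. We take $U=X$ if $d\le n$, and otherwise use a QR factorization of $X^\top$, at cost $O(n^2d)$. With $Y=Q_\nu^{-1}U$ and $q=Q_\nu^{-1}b$, Woodbury's identity reads
$$A^{-1}b=q-Y(I+U^\top Y)^{-1}U^\top q .$$
Evaluate this formula with $\eta$-solutions in place of $q$ and the columns of $Y$. This takes at most $d+1$ solves in $Q_\nu$ and $O(n^2d)$ further operations.

To bound the error, note that $\|U\|$, $\|Q_\nu^{\pm1}\|$ and $\|A^{\pm1}\|$ are all at most $(n/\lambda)^{O(1)}$. So the errors in $Y$ and $q$ are at most $\eta(n/\lambda)^{O(1)}$ and $\eta(n/\lambda)^{O(1)}\|b\|_2$, respectively. Since $I+U^\top Y\succeq I$, a perturbation of this matrix of norm $\sigma\le1/2$ changes its inverse by at most $2\sigma$. The relative error of the output in the $A$-norm is thus at most $\eta(n/\lambda)^{O(1)}$. It suffices to take $\eta$ to be a large enough constant power of $\lambda/n$. ∎

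*Proof of Lemma 4.3.* By (2) and (3), in both cases $\frac1{10}A\preceq\hat A\preceq A$.

Let $q=\hat A^{-1}b-z$ be the current error, so that $v=\hat Aq$. One round replaces $q$ by
$$(I-A^{-1}\hat A)q+(A^{-1}v-z').$$
The operator $A^{-1}\hat A$ is self-adjoint for the $A$-inner product, with spectrum in $[0.1,1]$. So the two terms have $A$-norm at most $0.9\|q\|_A$ and $0.05\|q\|_A$.

Initially $\|q\|_A\le10\|b\|_2/\sqrt{\lambda_{\min}(A)}$, and at all times $\|\hat Aq\|_2\le\sqrt{\|A\|}\,\|q\|_A$. After $k$ rounds, therefore,
$$\|\hat Az-b\|_2\le10\sqrt{\kappa(A)}\;0.95^k\,\|b\|_2 .$$
Since $\kappa(A)\le(n/\lambda)^{O(1)}$, the stated number of rounds suffices. Each round makes one call to Lemma C.2 and one multiplication by $J_0J_0^\top$ or $\Psi\Psi^\top$, which costs $O(mnd)$. ∎

## D Our Algorithm

We first bound the leverage of a single random neuron.

**Lemma D.1.** *Let $w\sim\mathcal N(0,I_d)$ and $S(w)=\phi(Xw)^\top\Sigma^{-1}\phi(Xw)$. Then $\Pr[S(w)>\tau]\le4n^2e^{-\tau/(10\Lambda)}$ for all $\tau>0$.*

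*Proof.* By convexity, (3) and Lemma 4.2,
$$S(w)\le\tfrac12\,w^\top X^\top\Sigma^{-1}Xw+\tfrac52\,\Lambda\,\big\||Xw|\big\|_{\rm Lip}^2 .$$
Since $XX^\top\preceq4\Sigma$, the matrix $X^\top\Sigma^{-1}X$ has norm at most $4$. Its rank is at most $n$. So the first term is at most twice a sum of at most $n$ squared standard Gaussians.

For either sign, $\big||\langle w,x_i\rangle|-|\langle w,x_j\rangle|\big|\le|\langle w,x_i\pm x_j\rangle|$. Hence $\||Xw|\|_{\rm Lip}$ is bounded by the largest absolute value among $n+\binom n2$ centered Gaussians of variance at most $1$.

There are at most $2n^2$ Gaussians in all. Except with probability $4n^2e^{-t^2/2}$, each has absolute value at most $t$. In that case $S(w)\le2nt^2+\frac52\Lambda t^2\le5\Lambda t^2$. Take $t^2=\tau/(5\Lambda)$. ∎

**Lemma D.2 (Initialization).** *Assume (1). With probability at least $1-\delta$, the bounds (2) hold, and*
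$$\|\Pi a\|_\infty\le\tfrac14,\qquad \mu\ge\frac{\delta}{10mn},\qquad\text{where }\ \Pi=\Psi^\top\hat\Sigma^{-1}\Psi .$$

*Proof.* Put $L=\log(m/\delta)$ and $B=100\Lambda L$. The ratio $m/L^4$ increases with $m$ in the range (1). At the threshold in (1), we have $L\le(5+\log C)\log(n/(\lambda\delta))$. Hence
$$\frac m{L^4}\ge\frac{C}{(5+\log C)^4}\cdot\frac n\lambda .$$
Since $\Lambda\le C_1n\lambda^{-1}L^2$, taking $C$ large ensures that $m\ge1000BL$. Each of the five events below then fails with probability at most $\delta/10$.

*(i) Gram matrix.* At initialization, the matrices $K^{-1/2}D_rXX^\top D_rK^{-1/2}$ are i.i.d., have mean $I$, and have norm at most $n/\lambda\le B$. Lemma A.2 gives the first half of (2).

*(ii) Leverage.* By Lemma D.1, $\Pr[S(w)>B]\le4n^2(\delta/m)^{10}$. By a union bound, $S(w_r(0))\le B$ for all $r$.

*(iii) Feature matrix.* Let $\psi_r=\phi(Xw_r(0))$ and
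$$Z_r=\Sigma^{-1/2}\psi_r\psi_r^\top\Sigma^{-1/2}\,\mathbf 1[S(w_r(0))\le B].$$
Then $0\preceq Z_r\preceq BI$ and $I-\mathbb EZ_r\succeq0$. Integrating the tail in Lemma D.1 gives
$$\operatorname{tr}(I-\mathbb EZ_r)=\mathbb E\big[S\,\mathbf 1[S>B]\big]\le4n^2(B+10\Lambda)(\delta/m)^{10}\le0.1 .$$
So Lemma A.2 applies. On event (ii) the truncation has no effect, and we obtain the second half of (2).

*(iv) Signs.* Condition on weights satisfying (ii) and (iii). The signs $a$ remain uniform. Since $\Pi$ is an orthogonal projection, its $r$-th row has squared norm
$$\Pi_{rr}=\psi_r^\top\hat\Sigma^{-1}\psi_r/m\le2B/m .$$
By Lemma A.1, $\Pr[\|\Pi a\|_\infty>1/4]\le2me^{-m/(64B)}$.

*(v) Margin.* Each of the $mn$ initial preactivations is a standard Gaussian. A union bound gives $\mu\ge\delta/(10mn)$. ∎

The event of Lemma D.2 does not involve $y$. We work on this event for the rest of the section.

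**Lemma D.3 (Rescaling).** *Steps 1–3 of Algorithm 1 take $\tilde O(mnd)$ time and produce $\bar W$ with the following properties:*

1. *$\|f(\bar W)-y\|_2\le2R$.*
2. *Every $W$ with $\max_r\|w_r-\bar w_r\|_2\le7R/\lambda$ has the activation pattern of $W_0$. In particular, $J(W)=J_0$ and $f(W)=J_0W$.*

*Proof.* Since $f_0=\Psi a$,
$$\|\Psi^\top z-\Pi a\|_2=\|\Psi^\top\hat\Sigma^{-1}(\hat\Sigma z-f_0)\|_2\le\frac{\zeta}{\sqrt{\lambda_{\min}(\hat\Sigma)}}\le\zeta\sqrt{2/\nu}<\tfrac14 .$$
Together with $\|\Pi a\|_\infty\le\frac14$, this gives $c_r\in[\frac12,\frac32]$ for every $r$.

All multipliers are therefore positive. Using homogeneity and $a_rc_r=a_r-(\Psi^\top z)_r$, we get
$$f(\bar W)=f_0+s(f_0-\hat\Sigma z).$$
Since $s\zeta\le R$, claim 1 follows.

Each $\langle\bar w_r,x_i\rangle$ has the sign of $\langle w_r(0),x_i\rangle$, and its absolute value is at least $(1+s/2)\mu>7R/\lambda$. This proves claim 2.

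For the running time, $\|\hat\Sigma\|\le\frac32\operatorname{tr}\Sigma\le n$, so $\|f_0\|_2\le\sqrt{mn}$. In Step 2 it suffices to call Algorithm 2 with accuracy $\zeta/\sqrt{mn}\ge(\delta/m)^{O(1)}$. By Lemma 4.3 and $m\ge n/\lambda$, this costs $\tilde O(mnd)$. The other operations cost $O(mnd)$. ∎

*Proof of Theorem 4.1.* For any $g\in\mathbb R^n$, the block of $J_0^\top g$ belonging to neuron $r$ has norm
$$\tfrac1{\sqrt m}\|X^\top D_rg\|_2\le\sqrt{n/m}\,\|g\|_2\le\|g\|_2 .\tag{8}$$
We prove by induction that, at the start of pass $t$ of the loop, the current weights satisfy
$$\|u_t\|_2\le2R\cdot4^{-t},\qquad \max_r\|w_r-\bar w_r\|_2\le\frac{5R}\lambda\sum_{k=0}^{t-1}4^{-k}.\tag{9}$$
The second bound never exceeds $20R/(3\lambda)\le7R/\lambda$. By Lemma D.3, it therefore implies that the activation pattern is the initial one.

The case $t=0$ is Lemma D.3. Assume (9) at time $t$. Then $G(W)=G_0\succeq\frac\lambda2I$, so Algorithm 2 applies, and
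$$\|g_t\|_2\le\frac2\lambda\|G_0g_t\|_2\le\frac2\lambda\cdot\frac54\|u_t\|_2\le\frac{5R}\lambda\,4^{-t}.$$
By (8), the second bound in (9) holds at time $t+1$. The old and new weights thus have the same pattern, and the update is exactly linear:
$$u_{t+1}=u_t-G_0g_t,\qquad\text{so}\qquad\|u_{t+1}\|_2\le\tfrac14\|u_t\|_2 .$$
This completes the induction and proves claim 1.

For $t\ge1$ we have $u_t=f_t-y$, which gives claim 2 for those $t$. For $t=0$,
$$\|f_1-y\|_2\le\tfrac14\cdot2R=\tfrac12\|f_0-y\|_2 .$$

Each pass uses one forward computation, one multiplication by $J_0^\top$, and one call to Algorithm 2 with accuracy $1/4$. Claim 3 follows from Lemmas 4.3 and D.3. ∎

If $|y_i|=O(1)$, then $R=O(\sqrt{mn})$. In that case time $\tilde O(mnd\log(1/\epsilon))$ also suffices to bring the loss itself below $\epsilon$.

*Proof of Corollary 1.2.* Let $m_0$ be the least integer satisfying (1). Write
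$$f=\sqrt{m_0/m}\;f'+f'',$$
where $f'$ is the network formed by the first $m_0$ neurons, normalized by $1/\sqrt{m_0}$, and $f''$ is the contribution of the other neurons. Compute $f''$ once and freeze those neurons.

Run Algorithm 1 on $f'$ with labels $y'=\sqrt{m/m_0}\,(y-f'')$. Since $f-y=\sqrt{m_0/m}\,(f'-y')$, Theorem 4.1 gives the claimed contraction. Each iteration costs $\tilde O(m_0nd)=\tilde O(n^2d/\lambda)$. ∎

## E Lower bound on the width

*Proof of Theorem 1.3.* For some $d=O(\log n)$, there are unit vectors $p_1,\dots,p_n\in\mathbb R^{d-1}$ with $|\langle p_i,p_j\rangle|\le1/2$ for $i\ne j$. Indeed, by Lemma A.1, normalized random sign vectors have this property with positive probability. Set
$$x_i=\big(\sqrt{1-\gamma^2},\ \gamma p_i\big).$$

For $i\ne j$ we have $0\le\langle x_i,x_j\rangle\le1-\gamma^2/2$. By diagonal dominance, $H_k\succeq\frac12I$ for $k\ge2\gamma^{-2}\log(2n)$. Summing these terms in Fact A.3 gives $\lambda=\Omega(\gamma/\sqrt{\log n})$. Fact A.4 gives $\lambda\le2\gamma$.

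A neuron $w=(w^0,w')$ is active on all inputs or on none, unless $|w^0|\sqrt{1-\gamma^2}\le\gamma\|w'\|_2$. This exception has probability at most $2\gamma\,\mathbb E\|w'\|_2\le2\gamma\sqrt d$. The blocks of $J_0$ belonging to non-exceptional neurons are all multiples of $X$. Each exceptional neuron adds at most $d$ to the rank. Therefore
$$\mathbb E\operatorname{rank}J_0\le d+2m\gamma d^{3/2}=O(\log n+m\lambda\log^2n)\le n/40,$$
provided that $n$ is large and $c$ is small.

Let $P$ be the orthogonal projection onto the column space of $J_0$. For uniform $y\in\{\pm1\}^n$, we have $\mathbb E\|Py\|_2^2=\mathbb E\operatorname{rank}J_0$. So some fixed $y$ has $\mathbb E\|Py\|_2^2\le n/40$. Choose this $y$ for the largest permitted $m$. It also works for smaller $m$, since deleting neurons can only shrink the column space.

By Markov's inequality, $\|Py\|_2^2\le n/4$ with probability at least $0.9$. On this event $P\ne I$, so $G_0$ is singular. Moreover, every $W$ with the initial pattern has $f(W)=J_0W$ in the range of $P$. Hence $\|f(W)-y\|_2^2\ge3n/4$. ∎

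**Remark E.1.** As a function of its input, the network is Lipschitz with constant $m^{-1/2}\sum_r\|w_r\|_2$. If it fits labels $+1$ and $-1$ on two of the points above, then
$$\frac1m\sum_r\|w_r\|_2\ge\frac1{\gamma\sqrt m}.$$
For fixed $n$ and $\delta$, at the smallest width allowed by (1), this tends to infinity as $\gamma\to0$. So no algorithm at that width can always keep the neurons at their initial scale.

## F Application: Gradient Descent

**Theorem F.1.** *Assume (1). With probability at least $1-\delta$, for every $y$, gradient descent on $\mathcal L$ with step size $1/n$, started at $\bar W$, has residuals $u_t$ satisfying*
$$\|u_t\|_2\le2\Big(1-\frac\lambda{2n}\Big)^t\|f_0-y\|_2 .$$

*Proof.* Work on the event of Lemma D.2, where $\frac\lambda2I\preceq G_0\preceq nI$. Lemma D.3 gives the case $t=0$.

Suppose that the bound holds and the pattern is unchanged up to time $t$. Step $k\le t$ subtracts $J_0^\top u_k/n$ from the weights. By (8), after step $t$ each neuron has moved from $\bar w_r$ by at most
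$$\frac1n\sum_{k\ge0}2R\Big(1-\frac\lambda{2n}\Big)^k=\frac{4R}\lambda .$$
By Lemma D.3, the pattern is still unchanged. Hence $u_{t+1}=(I-G_0/n)u_t$, and the bound holds at time $t+1$. ∎
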